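# A Spectral Criterion for Pseudo-Random Access in Stochastic Dual Coordinate Ascent on Once-Shuffled Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With random access to $n$ examples, Stochastic Dual Coordinate Ascent (SDCA) needs $\tilde O(n+\kappa)$ updates, where $\kappa$ is the condition number. Random access is impractical for data on disk, and Tran et al. asked which pseudo-random orders can replace it. We give a criterion for data that is shuffled once and then read according to a fixed pattern. Link two storage locations whenever they are read within $\lceil n/\kappa\rceil$ steps of each other, and let $g$ be the spectral gap of this graph. A pattern that repeats after polylogarithmically many passes keeps the random-access rate on every dataset, up to logarithmic factors, if and only if $1/g$ is polylogarithmic. We prove this for ridge regression at every condition number, and for all smooth convex losses, including the logistic loss, when $\kappa\le n^{1/2-\Omega(1)}$. In both settings, a deterministic scan with two sequential cursors suffices, and shuffling by blocks suffices exactly when the block size is $\tilde O(\lceil n/\kappa\rceil)$. Low-discrepancy lattice orders can be polynomially slower than random access.

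## 1. INTRODUCTION

Linear models are often trained on datasets far larger than main memory. SDCA is attractive for this task because it has no step size and converges linearly [11]. Its guarantee, however, assumes that each example is drawn at random, and the assumption matters. Repeating a single order can be slower by a factor of order $n^2$, even if that order was chosen at random [13].

Tran, Hosseini, Xiao, Finley and Bilenko [15] proposed a compromise: read blocks of examples in random order, and shuffle each block in memory. It performed well in their experiments. They closed by asking for a theory of such imperfect randomness, and whether quasi-random sequences could converge as fast as random ones.

This paper studies all such orders at once. We shuffle the examples onto the storage device a single time, and then run unmodified SDCA along an arbitrary pattern of passes. We show that one number governs the worst-case behavior: the spectral gap of a graph recording which locations are read at nearly the same time. The graph depends on the data only through $n$ and $\kappa$.

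Our first contribution is a pair of upper bounds. For a pattern with gap $g$ and polylogarithmic period, SDCA needs $\tilde O(n/g)$ updates for arbitrary smooth convex losses, provided that $\kappa$ is below $g\sqrt n$ by a polylogarithmic factor. For ridge regression it needs $\tilde O((n+\kappa)/g^2)$ updates, with no restriction on $\kappa$. Both bounds are dimension-free and hold for every starting point.

Our second contribution is a converse. A one-dimensional ridge problem forces $\tilde\Omega((n+\kappa)/\sqrt g)$ updates to reach relative accuracy of order $n^{-2}$. Hence, in the two settings above, a pattern that is nearly as fast as random access on this one family is nearly as fast on every dataset.

Finally, we apply the criterion. It identifies the block sizes for which the scheme of [15] works, shows that low discrepancy is not enough, and yields two explicit patterns that need no randomness after the initial shuffle.

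## 2. PRELIMINARIES

Let $x_1,\ldots,x_n\in\mathbb R^d$ satisfy $\|x_i\|\le1$, with $n\ge2$. For convex losses $\phi_i$ and $\lambda>0$, the primal and dual objectives are

$$P(w)=\frac1n\sum_i\phi_i(x_i^Tw)+\frac\lambda2\|w\|^2,\tag{1}$$

$$D(\alpha)=-\frac1n\sum_i\phi_i^*(-\alpha_i)-\frac\lambda2\|w(\alpha)\|^2,\qquad w(\alpha)=\frac1{\lambda n}\sum_i\alpha_ix_i.\tag{2}$$

Let $w^\star$ minimize $P$. The dual suboptimality is $\varepsilon_D(\alpha)=P(w^\star)-D(\alpha)$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. The notation $\tilde O$ hides powers of logarithms of $n+\kappa$, the inverse relative accuracy and the inverse failure probability.

### 2.1 Smoothness Assumptions

**Definition 1.** A loss is *$(1/\gamma)$-smooth* if its derivative is $(1/\gamma)$-Lipschitz.

All losses are convex and $(1/\gamma)$-smooth. We put $\kappa=1/(\lambda\gamma)$ and assume $\kappa\ge1$, which can be arranged by decreasing $\gamma$. *Ridge regression* is the case $\phi_i(a)=(a-y_i)^2/(2\gamma)$.

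### 2.2 Characterizing Access Patterns

An *access pattern* is a sequence $\ell_1,\ell_2,\ldots$ of locations in $\{1,\ldots,n\}$. Pass $r$ consists of the times $(r-1)n<t\le rn$, and it must list every location exactly once. Put $\rho=\lceil n/\kappa\rceil$. For $a\in\mathbb R^n$ and $r\ge1$, define

$$Q_r(a)=\frac1{k\rho}\sum_{t=rn+1}^{(r+k)n}\ \sum_{j=1}^{\rho}\big(a_{\ell_t}-a_{\ell_{t-j}}\big)^2.\tag{3}$$

This is a scaled Laplacian form of the graph that links locations read at most $\rho$ steps apart during $k$ passes.

**Definition 2.** A pattern of $N$ passes is *$(k,g)$-mixing* if $Q_r(a)\ge g\sum_\ell(a_\ell-\bar a)^2$ for all $a$ and all $1\le r\le N-k$, where $\bar a$ is the mean of $a$. If the pattern repeats every $k$ passes, then $Q_r$ does not depend on $r$, and the largest such $g$ is the *gap* of the pattern.

Since $Q_r(a)\le6\|a\|^2$, we always have $g\le6$.

## 3. SDCA UNDER A FIXED ACCESS PATTERN

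**Algorithm 1: SDCA on once-shuffled data**

1. Draw a uniformly random permutation $\pi$, and store example $\pi(\ell)$ at location $\ell$.
2. For $t=1,2,\ldots$, read example $i_t=\pi(\ell_t)$.
3. Obtain $\alpha^{(t)}$ from $\alpha^{(t-1)}$ by maximizing $D$ over coordinate $i_t$, and set $w^{(t)}=w(\alpha^{(t)})$.

The dataset and the pattern are chosen independently of $\pi$. In the next two theorems, $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le1/2$, the pattern has $N$ passes and is $(k,g)$-mixing, and

$$\Lambda=\log(nN/\delta).$$

We say that the algorithm *succeeds* if, with probability at least $1-\delta$ over $\pi$, every run with $\varepsilon_D(\alpha^{(0)})\le\varepsilon_0$ has duality gap at most $\varepsilon$ after $N$ passes. All proofs are in the Appendix.

**Theorem 3.** *For arbitrary convex $(1/\gamma)$-smooth losses, Algorithm 1 succeeds if*

$$\kappa\le\frac{c\,g\sqrt n}{k^2\Lambda^4}\qquad\text{and}\qquad N\ge C\,\frac{k^2}{g}\log\frac{n\varepsilon_0}{\varepsilon}.$$

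For constant $k$ and $g$, this is the random-access bound of [11] up to a constant factor. The admissible range reaches the common choice $\lambda\sim1/\sqrt n$, up to logarithms. The next theorem removes the restriction on $\kappa$ when the curvature of each loss is stable.

**Theorem 4.** *Suppose there are numbers $h_i\le1/\gamma$ such that $h_i/8\le\phi_i''(a)\le h_i$ whenever $|a-x_i^Tw^\star|\le\sqrt{2\varepsilon_0/\lambda}$. Then, for every $\kappa$, Algorithm 1 succeeds if*

$$N\ge C\Big(1+\frac\kappa n\Big)\frac{k^2\Lambda^5}{g^2}\log\frac{(n+\kappa)\varepsilon_0}{\varepsilon}.$$

Ridge regression satisfies the hypothesis for every $\varepsilon_0$. The logistic loss satisfies it with $\varepsilon_0=\lambda/2$, because $|\phi_i'''|\le\phi_i''$. For logistic regression, Theorem 4 therefore gives a local rate at every $\kappa$, while Theorem 3 gives a global rate in its range.

The difficulty in both proofs is that the iterates depend on all of $\pi$ after the first pass, so no fresh randomness remains to average over. We instead prove concentration simultaneously for all trajectories, in a multiscale norm, and then show that the actual trajectory has small norm. Theorem 3 also needs a different potential from the dual objective. We use a primal loss plus the mean squared gradient over the last pass.

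A small gap always causes slow convergence.

**Theorem 5.** *Consider ridge regression with $d=1$, all $x_i=1$, and $\alpha^{(0)}=0$. Suppose that either*

*(a) the pattern repeats every $k$ passes and has gap $g$, and $T$ is a multiple of $kn$ with $T\le c(n+\kappa)/(k\sqrt g)$; or*

*(b) the locations form $n/b\ge2$ fixed blocks of size $b$, every pass reads each block without interruption, and $T$ is a multiple of $n$ with $T\le b\kappa/4$.*

*Then some labels $y\in\{\pm1\}^n$ give $\mathbb E\,\varepsilon_D(\alpha^{(T)})\ge\varepsilon_D(0)/(8n^2)>0$.*

Say that a family of patterns, indexed by $n$ and $\kappa$, has *random-access quality* on a class of problems if $\tilde O(n+\kappa)$ updates from $\alpha^{(0)}=0$ give $\mathbb E\,\varepsilon_D\le n^{-3}\varepsilon_D(0)$ on every problem in the class.

**Corollary 6.** *A family of patterns with period $k=\tilde O(1)$ has random-access quality for ridge regression if and only if $1/g=\tilde O(1)$. If $\kappa\le n^{1/2-a}$ for a fixed $a>0$, the same equivalence holds for the class of all smooth convex losses.*

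For sufficiency, apply Theorem 4 or Theorem 3 with $\delta=\varepsilon/\varepsilon_0=n^{-3}/2$, and note that $\varepsilon_D$ never increases. Necessity is Theorem 5(a).

## 4. OUT-OF-MEMORY ACCESS PATTERNS

We apply the criterion to four designs.

- **Block shuffling** [15]. There are $n/b\ge2$ blocks of size $b$. Each pass draws a fresh uniform order of the blocks and a fresh uniform order within each block.
- **Lattice orders.** The passes cycle through strides $s_1,\ldots,s_k$ coprime to $n$. A pass with stride $s$ reads $s,2s,\ldots,ns$ modulo $n$.
- **Inversive order.** Let $n=q+1$ with $q$ prime, and label the locations by $\mathbb F_q\cup\{\infty\}$. Odd passes read $\infty,1,2,\ldots,q-1,0$. Even passes read the reciprocals of these elements, in the same order.
- **Two-cursor scan.** Let $k=\lceil\log_2n\rceil+1$, and let $s$ cycle through $0,\ldots,k-1$. The pass with index $s$ reads the first $n$ terms of $2^s,\,2^s+1,\,2^s-1,\,2^s+2,\,2^s-2,\ldots$ modulo $n$.

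**Proposition 7.**

*(a) With probability at least $1-\delta$, $N$ passes of block shuffling are $(k,g)$-mixing with $k=\lceil C\Lambda\rceil$ and $g=c\min\{1,\rho/b\}$.*

*(b) A lattice order has gap $g\le C\rho^2n^{-2/k}$.*

*(c) The inversive order has gap $g\ge c$.*

*(d) The two-cursor scan has gap $g\ge c/\log n$.*

By part (a) and Theorem 5(b), block shuffling has random-access quality in the two settings of Corollary 6 exactly when $b=\tilde O(\rho)$. More precisely, if $\kappa(1+b\kappa/n)\le n^{1/2-\Omega(1)}$, it needs $\tilde O(n+b\kappa)$ updates for all smooth convex losses, and the term $b\kappa$ is unavoidable. Thus the block size should be tied to the regularization, as well as to the hardware.

Part (b) shows that low discrepancy is not sufficient. For example, let $n$ be a Fibonacci number, and use the strides $1$ and the preceding Fibonacci number. The pairs of reading positions then form a classical low-discrepancy point set. Yet at $\kappa=n$, Theorem 5 forces $\Omega(n^{3/2})$ updates.

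Parts (c) and (d) give deterministic patterns of random-access quality in both settings. In the range of Theorem 3, the inversive order loses only a constant factor. The two-cursor scan suits block-compressed storage: one cursor moves forward and one moves backward, so two blocks of examples in memory suffice, whatever their size.

## 5. RELATED WORK

The rate for independent sampling is due to Shalev-Shwartz and Zhang [11]. Sun and Ye [13] proved the slowdown of cyclic coordinate descent and asked whether some deterministic variant is competitive. Xiao, Xiao and Sun [17] ruled out two symmetrized orders. Theorem 5 uses the permutation-invariant Hessian of [13], also studied in [6], and extends the obstruction to every periodic pattern with a small gap. On this instance SDCA performs pairwise averaging, whose link to spectral gaps is familiar from gossip algorithms [1].

Li and Sun [7] recently showed that coordinate gradient descent with a fresh uniform permutation in every pass matches independent sampling on smooth strongly convex functions. Their proof averages over the next coordinate, which is impossible here.

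For the related Finito method, Defazio et al. [2] report that none of the non-random access schemes they tried worked. Huang et al. [3] obtain $\tilde O(n\kappa)$ for a damped variant under cyclic or once-shuffled access.

The closest positive result we know is by Shamir [12], who showed that SVRG on once-shuffled data retains its rate for least squares when $\kappa$ is below $n$ by logarithmic factors. We follow his use of uniform convergence and matrix concentration over the shuffle. His stochastic steps use each example at most once, whereas SDCA revisits every example and remembers each visit. For the same reason, his birthday-paradox observation for $\kappa\le\sqrt n$ does not apply to SDCA. Indeed, Theorem 5 and Proposition 7(b) show that cyclic SDCA is polynomially slow in that range as well.

Particular block schemes have been analyzed for dual methods [4, 19] and for SGD [18], and orders can also be learned from gradients [8]. We know of no earlier criterion that covers arbitrary data-independent patterns.

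## 6. CONCLUSIONS AND FUTURE WORK

After one shuffle, expansion of the access pattern is what SDCA needs from randomness. We proved this, up to logarithms, for ridge regression at every condition number and for all smooth convex losses when $\kappa\le n^{1/2-\Omega(1)}$.

Two questions remain. We have no global guarantee for general smooth losses when $\kappa$ exceeds the range of Theorem 3. Also, our upper and lower bounds involve different powers of $g$, so they do not determine the exact rate of every slow pattern. The analysis concerns serial, exact updates, and we have not evaluated the new patterns experimentally.

## 8. APPENDIX

### 8.1 Common Tools

Write $w_t=w^{(t)}$ and $\varepsilon_D^t=\varepsilon_D(\alpha^{(t)})$. We work in the span of the examples, so $d\le n$. For $t>n$, let $p(t)$ be the time at which $\ell_t$ was read in the preceding pass.

**Duality.** The optimality condition for step 3 is $\alpha^{(t)}_{i_t}=-\phi_{i_t}'(x_{i_t}^Tw_t)$. Expanding (1) and (2) gives, for all $w$ and $\alpha$,

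$$P(w)-D(\alpha)=\frac1n\sum_i\big[\phi_i(x_i^Tw)+\phi_i^*(-\alpha_i)+\alpha_ix_i^Tw\big]+\frac\lambda2\|w-w(\alpha)\|^2.\tag{4}$$

Each bracket is nonnegative. When $\alpha_i=-\phi_i'(a)$, it equals $B_i(x_i^Tw,a)$, where $B_i(a',a)=\phi_i(a')-\phi_i(a)-\phi_i'(a)(a'-a)$. Taking $w=w^\star$, and using the $\lambda(1+\kappa)$-smoothness of $P$, we get

$$\tfrac\lambda2\|w_t-w^\star\|^2\le\varepsilon_D^t\le\varepsilon_0,\qquad P(w_t)-D(\alpha^{(t)})\le(2+\kappa)\varepsilon_D^t.\tag{5}$$

Applying (4) with $w=w_t$ to $\alpha^{(t-1)}$ and to $\alpha^{(t)}$ gives, for $t>n$,

$$\varepsilon_D^{t-1}-\varepsilon_D^t=\tfrac1nB_{i_t}(x_{i_t}^Tw_t,\,x_{i_t}^Tw_{p(t)})+\tfrac\lambda2\|w_t-w_{t-1}\|^2.\tag{6}$$

**Haar expansion.** Take an interval of $m$ times as the single *cell* of level 0. Form each further level by halving every cell as evenly as possible, copying singletons. The last level is $J=\lceil\log_2m\rceil$, and cells of level $j$ have between $m2^{-j-1}$ and $m2^{1-j}$ elements.

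For a sequence $(v_t)$, let $\partial_Iv$ be its mean over the cell $I$ minus its mean over the parent of $I$. For the root, $\partial_Iv$ is the overall mean. In any Euclidean seminorm,

$$v_t=\sum_{I\ni t}\partial_Iv,\qquad\sum_t\|v_t\|^2=\sum_I|I|\,\|\partial_Iv\|^2.\tag{7}$$

**Lemma 8.** *Let $v_t$ be vectors indexed by the times of passes $r,\ldots,r+k$. Let $a_\ell$ be the value of $v_t$ when $\ell$ is read in pass $r$. For a $(k,g)$-mixing pattern and any Euclidean seminorm,*

$$g\sum_\ell\|a_\ell-\bar a\|^2\le\frac6k\sum_t\|v_t-a_{\ell_t}\|^2+\frac3{k\rho}\sum_{t>rn}\sum_{j=1}^\rho\|v_t-v_{t-j}\|^2.$$

*Proof.* Apply Definition 2 to each coordinate, and split $a_{\ell_t}-a_{\ell_{t-j}}$ into three differences through $v_t$ and $v_{t-j}$. ∎

We use four published results.

**(F1)** Dual Sudakov inequality [5, Section 3.3]. Given $m$ linear functionals of norm at most $B$, a Euclidean ball of radius $R$ has an $\eta$-net, in the maximum of their absolute values, of size at most $\exp(CB^2R^2\log(2m)/\eta^2)$.

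**(F2)** Talagrand [14, Theorem 5.1]. For a set $\mathcal A$ of permutations, let
$$d(\pi,\mathcal A)=\sup_{a\ge0,\ \|a\|\le1}\ \min_{\pi'\in\mathcal A}\sum_\ell a_\ell1[\pi(\ell)\ne\pi'(\ell)].$$
Then $\mathbb E\exp(d(\pi,\mathcal A)^2/16)\le1/\Pr(\mathcal A)$.

**(F3)** Mackey et al. [10, Corollary 10.3]. Let $A_{\ell i}$ be symmetric $m\times m$ matrices with $\sum_{\ell,i}A_{\ell i}=0$ and $\|A_{\ell i}\|\le R$. Put $\sigma^2=\frac1n\|\sum_{\ell,i}A_{\ell i}^2\|$. Then
$$\Pr\Big[\lambda_{\max}\Big(\sum_\ell A_{\ell\pi(\ell)}\Big)\ge s\Big]\le m\exp\Big(-\frac{s^2}{12\sigma^2+4\sqrt2Rs}\Big).$$

**(F4)** Matrix Chernoff bound [16]. For independent $m\times m$ matrices with $0\preceq X_s\preceq RI$ and $\sum_s\mathbb EX_s\succeq\mu I$, we have $\Pr[\lambda_{\min}(\sum_sX_s)\le\mu/2]\le me^{-\mu/(8R)}$.

### 8.2 Proof of Theorem 3

The hypothesis implies $\kappa\le n$. Put $u_t=w_t-w^\star$, and define

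$$\psi_i(a)=\gamma\big[\phi_i'(x_i^Tw^\star+a)-\phi_i'(x_i^Tw^\star)\big],\qquad F_i(u)=\kappa\,\psi_i(x_i^Tu)\,x_i.$$

Each $\psi_i$ is nondecreasing and 1-Lipschitz, with $\psi_i(0)=0$. Thus $F=\frac1n\sum_iF_i$ is $\kappa$-Lipschitz. It is the gradient of the convex function $f(u)=\frac\kappa n\sum_i\int_0^{x_i^Tu}\psi_i$, and

$$0\le\frac\kappa{2n}\sum_i\psi_i(x_i^Tu)^2\le f(u)\le\langle F(u),u\rangle.\tag{8}$$

Let $m_t=F(u_t)$ and $\xi_t=F_{i_t}(u_t)-F(u_t)$. For $t>n$, let $v_t=m_t-m_{p(t)}$ and $\zeta_t=\xi_t-\xi_{p(t)}$. The optimality condition gives

$$u_{rn}=-\frac1n\sum_{t\in\text{pass }r}(m_t+\xi_t),\qquad u_t-u_{t-1}=-\frac1n(v_t+\zeta_t).\tag{9}$$

Give each pass its own Haar expansion. For a sequence on one pass, put $|u|^2=\sum_I\|\partial_Iu\|^2$. The key lemma controls $\xi$ for *all* sequences, whether or not SDCA produces them.

**Lemma 9.** *Fix a pass, a partition of its times into sets $S$ of size at most $L$, and $R>0$. With probability at least $1-e^{-10\Lambda}$, every sequence with $|u|\le R$ and $\frac1n\sum_tf(u_t)\le R^2$ satisfies*

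$$\bigg(\sum_S\Big\|\frac1n\sum_{t\in S}\xi_t\Big\|^2\bigg)^{1/2}\le C\Lambda^2\frac\kappa{\sqrt n}\Big(\frac1{\sqrt\kappa}+\sqrt{\frac Ln}\Big)R.$$

*Proof.* For a real array $A(t,i)$, let $b(t,i)=A(t,i)x_i-\frac1n\sum_{i'}A(t,i')x_{i'}$, and define the seminorm

$$Z(A)=\bigg(\sum_S\Big\|\sum_{t\in S}b(t,i_t)\Big\|^2\bigg)^{1/2}.$$

We must bound $\frac\kappa nZ(\Psi)$, where $\Psi(t,i)=\psi_i(x_i^Tu_t)$.

First fix $A$. Since $\sum_ib(t,i)=0$, expanding the square gives

$$\mathbb EZ^2=\frac1{n-1}\sum_{t,i}\|b(t,i)\|^2-\frac1{n(n-1)}\sum_{S,i}\Big\|\sum_{t\in S}b(t,i)\Big\|^2\le\frac2n\|A\|_F^2.$$

For a given $\pi$, choose $(y_S)$ with $\sum_S\|y_S\|^2=1$ and $Z=\sum_S\sum_{t\in S}\langle y_S,b(t,i_t)\rangle$. Changing $\pi$ lowers $Z$ by at most the sum of the weights $2\|A\|_\infty\|y_{S(t)}\|$ over the changed times, where $\|A\|_\infty$ is the largest absolute entry. These weights have Euclidean norm at most $2\|A\|_\infty\sqrt L$. Apply (F2) to the set $\{Z^2\le2\mathbb EZ^2\}$, which has probability at least $1/2$. With probability at least $1-2e^{-x}$,

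$$Z(A)\le2\|A\|_F/\sqrt n+8\|A\|_\infty\sqrt{Lx}.\tag{10}$$

Next we use chaining. By (7), each of the $n^2$ numbers $x_i^Tu_t$ is a linear functional of $(\partial_Iu)_I$ of norm at most $\sqrt{J+1}$. Put $\eta_s=C\Lambda2^{-s}R$. By (F1), the array $(x_i^Tu_t)$ is within $\eta_s$, entrywise, of an array $a^s$ from a fixed set of size at most $\exp(4^s)$. We may take $a^0=0$.

Let $\Psi^s(t,i)$ be $\psi_i(a^s(t,i))$ moved toward zero by $\eta_s$, stopping at zero. Then $\Psi^0=0$, and entrywise

$$|\Psi^s|\le|\Psi|,\qquad|\Psi^s-\Psi|\le2\eta_s.$$

The difference $A^s=\Psi^s-\Psi^{s-1}$ ranges over a fixed set of at most $\exp(2\cdot4^s)$ arrays. It satisfies $\|A^s\|_\infty\le6\eta_s$ and $\|A^s\|_F\le2\|\Psi\|_F$. By (8), $\|\Psi\|_F^2\le2n^2R^2/\kappa$.

Apply (10) with $x=2\cdot4^s+C\Lambda$ to all these arrays, for $1\le s\le J$. With the required probability,

$$Z(A^s)\le CR\sqrt{n/\kappa}+C\Lambda R\sqrt L\,\big(1+2^{-s}\sqrt\Lambda\big).$$

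The remainder satisfies $Z(\Psi-\Psi^J)\le4\eta_J\sqrt{nL}\le C\Lambda R\sqrt L$. Summing gives $Z(\Psi)\le C\Lambda^2R(\sqrt{n/\kappa}+\sqrt L)$. ∎

**Step 1: the good event.** Let $\tau^2=c_0\varepsilon/(\lambda n^3)$ for a small constant $c_0$. With sums and $|u|$ taken over pass $r$, put

$$M_r=\frac1n\sum_t\|m_t\|^2,\qquad\Delta_r=\frac1n\sum_t\|v_t\|^2,\qquad R_r^2=M_r+\frac1n\sum_tf(u_t)+|u|^2+\tau^2.$$

Put also $\tilde R_r^2=R_r^2+R_{r-1}^2$, so that $\Delta_r\le2\tilde R_r^2$. The quantities $\Delta_r$ and $\tilde R_r$ are defined for $r\ge2$.

By (5), $\tau^2\le R_r^2\le Cn^2\varepsilon_0/\lambda$. This range is covered by at most $N$ dyadic values of $R$. Apply Lemma 9 for each of these values, each pass and each level, to two partitions: the cells of that pass, and the images under $p$ of the cells of the next pass. All these events hold together with probability at least $1-\delta$. The rest of the proof is deterministic.

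Put $\theta=\Lambda^3\kappa/\sqrt n$ and $\beta=\Lambda\theta$. By hypothesis $\beta\le cg/k^2$, and we choose this constant $c$ last. Fix a pass $r\ge2$. For a cell $I$, let $\zeta^*(I)$ be the maximum of $\|\frac1n\sum_{t\in I'}\zeta_t\|$ over subintervals $I'\subseteq I$.

Every such $I'$ is a disjoint union of cells contained in $I$, with at most two from each level. Lemma 9 and Minkowski's inequality therefore give

$$\Xi_j:=\Big(\sum_{I\text{ of level }j}\zeta^*(I)^2\Big)^{1/2}\le C\theta\big(\kappa^{-1/2}+2^{-j/2}\big)\tilde R_r.\tag{11}$$

By (9), $\omega(I)=\frac1n\sum_{t\in I}\|v_t\|+\zeta^*(I)$ bounds the norm of the sum of the increments of $u$ over any subinterval of $I$. By Cauchy–Schwarz,

$$O_j:=\Big(\sum_{I\text{ of level }j}\omega(I)^2\Big)^{1/2}\le\sqrt{2^{1-j}\Delta_r}+\Xi_j.\tag{12}$$

**Step 2: descent.** Let $H_j^2=\sum_{I\text{ of level }j}\|\partial_Im\|^2$. By (7), $H_j^2\le2^{j+1}M_r$. Since $F$ is $\kappa$-Lipschitz, also $H_j\le\sqrt2\kappa\,O_{j-1}$ for $j\ge1$.

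Use the first bound when $2^j\le\kappa$. Use the second when $2^j>\kappa$, where it gives $H_j\le C\sqrt\kappa\,\tilde R_r$. In both cases $H_j\Xi_j\le C\theta\tilde R_r^2$. Expanding $m_t$ by (7), we obtain for every subinterval $I'$ of the pass

$$\Big|\frac1n\sum_{t\in I'}\langle m_t,\zeta_t\rangle\Big|\le\sum_jH_j\Xi_j\le C_1\beta\tilde R_r^2,\tag{13}$$

with an absolute constant $C_1\ge1$.

Define $\mathcal L_r=f(u_{rn})+M_r/2$. Convexity gives $f(u_t)-f(u_{t-1})\le\langle m_t,u_t-u_{t-1}\rangle$. Moreover, $2\langle m_t,v_t\rangle=\|m_t\|^2-\|m_{p(t)}\|^2+\|v_t\|^2$. Summing over the pass, and using (9) and (13), yields

$$\mathcal L_r\le\mathcal L_{r-1}-\tfrac12\Delta_r+C_1\beta\tilde R_r^2.\tag{14}$$

**Step 3: bounds within a pass.** Let $\bar m$ be the mean of $m_t$ over pass $r$. The first identity in (9), Lemma 9 at level 0, and (12) give

$$\max_t\|u_t+\bar m\|\le C\big(\sqrt{\Delta_r}+\beta\tilde R_r\big).\tag{15}$$

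We have $|u|^2\le\max_t\|u_t\|^2+2\sum_jO_j^2$. By (8), $\frac1n\sum_tf(u_t)\le\sqrt{M_r}\max_t\|u_t\|$. Hence

$$|u|^2+\frac1n\sum_tf(u_t)\le C\big(M_r+\Delta_r+\beta^2\tilde R_r^2\big).\tag{16}$$

For each time $s$ in the pass, convexity and (13) give $f(u_{rn})\le f(u_s)+\sqrt{M_r\Delta_r}+C_1\beta\tilde R_r^2$. Averaging over $s$, we get

$$\mathcal L_r\le C\big(M_r+\Delta_r+\beta\tilde R_r^2\big).\tag{17}$$

Since $\langle m_t,u_t\rangle\ge0$, we also have

$$\|\bar m\|^2\le\frac1n\sum_t\langle m_t,\bar m+u_t\rangle\le\sqrt{M_r}\max_t\|u_t+\bar m\|.$$

Together with (15), this gives

$$M_r\le\frac2n\sum_t\|m_t-\bar m\|^2+C\big(\Delta_r+\beta^2\tilde R_r^2\big).\tag{18}$$

**Step 4: using the gap.** Apply Lemma 8 to the sequence $m_t$ on passes $r,\ldots,r+k$. Put $\Delta=\sum_{s=r}^{r+k}\Delta_s$. Telescoping along the reads of each location shows that the first sum in Lemma 8 is at most $k^2n\Delta$.

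For the second sum, take the level $j_0$ with $\kappa/2<2^{j_0}\le\kappa$. Its cells have between $n/(2\kappa)$ and $4n/\kappa$ elements, and $\rho\le2n/\kappa$. For fixed $j\le\rho$, each interval $(t-j,t]$ meets at most six of these cells, and each cell meets at most $6n/\kappa$ such intervals. By (11) and (12),

$$\sum_{t>rn}\|m_t-m_{t-j}\|^2\le\kappa^2\sum_{t>rn}\|u_t-u_{t-j}\|^2\le Cn\sum_{s=r}^{r+k}\big(\Delta_s+\beta^2\tilde R_s^2\big).$$

Lemma 8, (17) and (18) now imply

$$\mathcal L_r\le\frac{Ck}g\Delta+C\Big(\beta+\frac{\beta^2}g\Big)\max_{r\le s\le r+k}\tilde R_s^2.\tag{19}$$

**Step 5: contraction.** Put $\Phi_r=\mathcal L_r+C_1\beta R_r^2+\tau^2$. By (14), $M_r+\Delta_r\le2\mathcal L_{r-1}+2C_1\beta\tilde R_r^2$. Insert this into (16) and the definition of $R_r$, and absorb the term $C\beta R_r^2$. We obtain $R_r^2\le C\Phi_{r-1}$. Then (14) gives

$$\Phi_r\le(1+C\beta)\Phi_{r-1}-\tfrac12\Delta_r.\tag{20}$$

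Let $r\ge3$ and $\Phi=\Phi_{r-2}$, and suppose that $\Phi\ge8\tau^2$. Since $k\beta$ is small, (20) gives $\Phi_{r+k}\le2\Phi_r$, and $\tilde R_s^2\le C\Phi$ for $r\le s\le r+k$. For sufficiently small $c$, (19) and (20) respectively yield

$$\Phi_{r+k}\le\frac{Ck}g\Delta+\frac\Phi2,\qquad\Phi_{r+k}\le(1+Ck\beta)\Phi-\frac\Delta2.$$

Use the first inequality if $\Delta\le g\Phi/(4Ck)$, and the second otherwise. Because $\beta\le cg/k^2$, both cases give $\Phi_{r+k}\le(1-c'g/k)\Phi$ for an absolute constant $c'>0$.

Since $\Phi_1\le Cn^2\varepsilon_0/\lambda$, some $r<N$ has $\Phi_r\le8\tau^2$. Throughout pass $r+1$ we then have $\|u_t\|^2\le(J+1)R_{r+1}^2\le Cn\tau^2$. Identity (4) with $w=w^\star$ gives $\varepsilon_D^{(r+1)n}\le C\lambda\kappa n\tau^2$. By (5), every later duality gap is at most $C\lambda n^3\tau^2$, which is at most $\varepsilon$ for small $c_0$. ∎

### 8.3 Proof of Theorem 4

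For vectors $y_1,\ldots,y_n$, write $\|v\|_y^2=\frac1n\sum_i(y_i^Tv)^2$.

**Lemma 10.** *Suppose $\|y_i\|^2\le\nu$. Let $A_1,\ldots,A_n$ be fixed linear maps into $\mathbb R^d$ from a Euclidean space of dimension at most $e^{3\Lambda}$, with $\|A_\ell\|^2\le K$. With probability at least $1-e^{-10\Lambda}$, for all $v$,*

$$\Big|\sum_\ell(y_{\pi(\ell)}^TA_\ell v)^2-\sum_\ell\|A_\ell v\|_y^2\Big|\le\frac12\sum_\ell\|A_\ell v\|_y^2+C\nu K\Lambda\|v\|^2.$$

*Proof.* Let $G$ be the matrix of the form $\sum_\ell\|A_\ell v\|_y^2$, and put $H=G+C\nu K\Lambda I$. The matrices $X_{\ell i}=H^{-1/2}A_\ell^Ty_iy_i^TA_\ell H^{-1/2}$ are positive semidefinite, have norm at most $R=1/(C\Lambda)$, and satisfy $\frac1n\sum_{\ell,i}X_{\ell i}\preceq I$. Subtract from each $X_{\ell i}$ its mean over $i$. The centered array has norm bound $R$ and $\sigma^2\le R$. Apply (F3) with $s=1/2$ to this array and to its negative. ∎

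Fix $r\ge2$. Let $\mathcal T$ be the times of passes $r,\ldots,r+k$, with a single Haar expansion on all of $\mathcal T$. Let $W_\ell$ be the iterate when $\ell$ is read in pass $r$, and let $\bar W$ be the mean of the $W_\ell$. Put

$$V=\sum_{I\ne\text{root}}\|\partial_Iw\|^2.$$

By (7), every difference of two iterates, or of an iterate and $\bar W$, is a fixed linear image of $(\partial_Iw)_{I\ne\text{root}}$ under a map of squared norm at most $C\Lambda$. We apply Lemma 10 in this coefficient space, one pass at a time. Each pass needs at most $J+3$ applications, so all of them hold together with probability at least $1-\delta$.

**Step 1: progress.** Define

$$z_i=\sqrt{\frac{h_i}{\lambda n}}\,x_i,\qquad\hat z_i=\frac{z_i}{\sqrt{1+\|z_i\|^2}},\qquad e_t=z_{i_t}^T(w_t-w_{p(t)}),\qquad\mathcal E=\sum_{t\in\mathcal T}(1+\|z_{i_t}\|^2)e_t^2.$$

By (5), the curvature hypothesis applies to all iterates and their convex combinations. Thus $w_t-w_{t-1}=-\vartheta_te_tz_{i_t}$ for some $\vartheta_t\in[1/8,1]$, and (6) gives

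$$\lambda\mathcal E\le128\big(\varepsilon_D^{(r-1)n}-\varepsilon_D^{(r+k)n}\big).\tag{21}$$

We can also write $w_t-w_{t-1}=\sigma_t\hat z_{i_t}$ with $\sum_t\sigma_t^2\le\mathcal E$. Since $\|\hat z_i\|^2\le\min\{1,\kappa/n\}\le2/\rho$, it follows that $\sum_t\|w_t-w_{t-1}\|^2\le2\mathcal E/\rho$.

**Step 2: using the gap.** Take either $y=z$ with $\nu=\kappa/n$, or $y=\hat z$ with $\nu=\min\{1,\kappa/n\}$. Telescoping along the reads of each location gives $\sum_{t\in\mathcal T}(y_{i_t}^T(w_t-W_{\ell_t}))^2\le k^2\mathcal E$. By Lemma 10,

$$\sum_{t\in\mathcal T}\|w_t-W_{\ell_t}\|_y^2\le2k^2\mathcal E+Ck\nu\Lambda^2V.\tag{22}$$

For $j\le\rho$, Step 1 gives $\sum_{t>rn}\|w_t-w_{t-j}\|_y^2\le2\nu\rho\,\mathcal E$. Lemma 8 therefore yields

$$\sum_\ell\|W_\ell-\bar W\|_y^2\le\frac Cg\big((k+\nu\rho)\mathcal E+\nu\Lambda^2V\big).\tag{23}$$

For $y=\hat z$ we have $\nu\le1$ and $\nu\rho\le2$. Combining (22) and (23),

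$$Y:=\sum_{t\in\mathcal T}\|w_t-\bar W\|_{\hat z}^2\le\frac{Ck}g\big(k\mathcal E+\Lambda^2V\big).\tag{24}$$

**Step 3: bounding $V$.** Let a cell $I$ have two children $I'$ and $I''$, in this order. Let $\chi$ be the mean of $w_t$ over $I''$ minus its mean over $I'$. Then $\chi=\sum_{t\in I}\omega_t\sigma_t\hat z_{i_t}$ for some $\omega_t\in[0,1]$. Both $\partial_{I'}w$ and $\partial_{I''}w$ are multiples of $\chi$, with coefficients of absolute value in $[1/3,2/3]$. Hence

$$\|\partial_{I'}w\|^2+\|\partial_{I''}w\|^2\le\|\chi\|^2\le3\sum_{t\in I}|\sigma_t|\,\big|\hat z_{i_t}^T\partial_{I(t)}w\big|,$$

where $I(t)$ is the child containing $t$.

Let $I_j(t)$ be the cell of level $j$ containing $t$. Sum over all cells, apply Cauchy–Schwarz, and then apply Lemma 10 with $K=1$ to each level and pass. Using (7), we obtain

$$V^2\le9J\mathcal E\sum_{j=1}^J\sum_{t\in\mathcal T}\big(\hat z_{i_t}^T\partial_{I_j(t)}w\big)^2\le C\Lambda\mathcal E\,\big(Y+k\Lambda^2V\big).$$

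Substituting (24) gives a quadratic inequality in $V$, whose solution is

$$V\le Ck\Lambda^3\mathcal E/g.\tag{25}$$

**Step 4: contraction.** Identity (4) with $w=\bar W$ gives

$$\varepsilon_D^{rn}\le P(\bar W)-D(\alpha^{(rn)})\le\frac\lambda2\sum_\ell\big(z_{\pi(\ell)}^T(W_\ell-\bar W)\big)^2+\frac\lambda2\|w_{rn}-\bar W\|^2.$$

The last squared norm is at most $C\Lambda V$. Bound the sum by Lemma 10 and (23) with $y=z$, for which $\nu\rho\le1+\kappa/n$. Then (25) and (21) give

$$\varepsilon_D^{(r+k)n}\le\varepsilon_D^{rn}\le\Gamma\big(\varepsilon_D^{(r-1)n}-\varepsilon_D^{(r+k)n}\big),\qquad\Gamma=C\Big(1+\frac\kappa n\Big)\frac{k\Lambda^5}{g^2}.$$

So, after the first pass, each group of $k+1$ passes multiplies $\varepsilon_D$ by at most $\Gamma/(\Gamma+1)$. The theorem follows from (5). ∎

### 8.4 Proof of Theorem 5

Put $\mu=n/\kappa$ and $a_\ell=y_{\pi(\ell)}-\gamma\alpha_{\pi(\ell)}$. Give the state $(a,w)$ the squared norm $\sum_\ell a_\ell^2+\mu w^2$. Reading $\ell$ replaces both $a_\ell$ and $w$ by $(a_\ell+\mu w)/(1+\mu)$. This map is an orthogonal projection that fixes constant states. By (4), $2n\gamma\,\varepsilon_D$ is the squared distance of the state from the constants.

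Let $\mathcal K$ be the linear map sending $a$ to the state after $T$ updates from $(a,0)$, projected orthogonally to the constants. We show below that $\|\mathcal K\|^2\ge1/(4(n+1))$. For independent uniform signs $y_i$, it follows that

$$\mathbb E\,\varepsilon_D^T=\frac{\|\mathcal K\|_F^2}{2n\gamma}\ge\frac1{16\gamma n^2}.$$

Some fixed labels attain this bound, and $\varepsilon_D(0)\le P(0)-D(0)=1/(2\gamma)$. This proves the theorem.

**Case (b).** Start with $w=0$, and with $a$ equal to $1$ on one block, $-1$ on another, and $0$ elsewhere. All values remain in $[-1,1]$. Since $\mu w+\sum_\ell a_\ell$ is conserved, the sum over a block changes by at most $2\mu$ per pass. After at most $b/(4\mu)$ passes, the two block means are still at least $1/2$ and at most $-1/2$. The squared distance from the constants is then at least $b/2=\|a\|^2/4$, so $\|\mathcal K\|^2\ge1/4$.

**Case (a).** Let $a$ be a unit vector of mean zero with $Q_r(a)=g$. Over one period, the final value of $w$ is a convex combination of $w_0$ and the entries of $a$, with weight less than one on $w_0$. We can therefore choose $w_0\in[-1,1]$ such that $w_{kn}=w_0$.

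Index this period cyclically. Let $\sigma_t=-\mu(w_t-w_{t-1})$ be the change in entry $\ell_t$ at time $t$, and let $S_t$ be the total change in that entry through time $t$. Keeping $a$ for the initial vector, we have

$$w_t=a_{\ell_t}+S_t,\qquad\|S\|\le k\|\sigma\|,\qquad\sum_t\sigma_tS_t\ge\tfrac12\|\sigma\|^2,\qquad\sum_t\sigma_tw_t=-\tfrac1{2\mu}\|\sigma\|^2.$$

With $\mu_1=\min\{1,\mu\}$, it follows that

$$\frac{\|\sigma\|^2}{2\mu_1}\le-\sum_t\sigma_ta_{\ell_t}.\tag{26}$$

Put $s_t=\frac1\rho\sum_{j=0}^{\rho-1}a_{\ell_{t-j}}$. By (3), $\sum_t(a_{\ell_t}-s_t)^2\le kg$, and this sum vanishes when $\mu\le1$. Splitting $a_{\ell_t}-a_{\ell_{t-\rho}}$ at $a_{\ell_{t-j}}$ and averaging over $1\le j\le\rho$ gives $\sum_t(s_t-s_{t-1})^2\le4kg/\rho^2$. Summation by parts gives

$$-\sum_t\sigma_ts_t=-\mu\sum_t(w_{t-1}-s_{t-1})(s_t-s_{t-1})+\frac\mu2\sum_t(s_t-s_{t-1})^2.$$

Here $\|w-s\|\le\sqrt{kg}+k\|\sigma\|$ and $\mu/\rho\le\mu_1$. Substituting into (26), we find $\|\sigma\|^2\le C\mu_1^2(k\sqrt{kg}\,\|\sigma\|+kg)$. Thus $\|\sigma\|\le C\mu_1k\sqrt{kg}$.

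Since $w$ returns to $w_0$, one period moves the state by at most $\sqrt k\|\sigma\|\le C\mu_1k^2\sqrt g$. The period map is linear and nonexpansive, so later periods move it no farther. Because $n/\mu_1\ge(n+\kappa)/2$, the total displacement over $T$ updates is at most $1/2$ when $c$ is small.

The initial distance from the constants is at least 1, so the final distance is at least $1/2$. Finally, $(a,w_0)$ differs by a constant state from $(a-w_0\mathbf 1,0)$, and $\|a-w_0\mathbf 1\|^2\le n+1$. Hence $\|\mathcal K\|^2\ge1/(4(n+1))$. ∎

### 8.5 Proof of Proposition 7

**(a)** Write a mean-zero vector as $a=a'+a''$, where $a'$ has mean zero on each block and $a''$ is constant on each block. Put $g_0=\min\{1,\rho/b\}$ and $\|a\|_*^2=\|a'\|^2+g_0\|a''\|^2$. Let $X(a)$ be $1/\rho$ times the sum of $(a_{\ell_t}-a_{\ell_s})^2$ over pairs of times in one pass with $0<t-s\le\rho$.

Each block takes part in at most $2\rho\min\{\rho,b\}$ pairs that cross a block boundary. Hence $X(a)\le2X(a')+2X(a'')\le8\|a\|_*^2$.

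Every pair has expected squared difference at least $2\|a'\|^2/n$, and a crossing pair contributes at least $2\|a''\|^2/n$ more. At each lag $j\le\min\{\rho,n/2\}$ there are at least $n/2$ pairs, of which at least $\frac n2\min\{1,j/b\}$ cross a boundary. Thus $\mathbb EX(a)\ge c\|a\|_*^2$.

The form $Q_r$ dominates the average of $k$ independent copies of $X$. Apply (F4) in the norm $\|\cdot\|_*$, take a union bound over $r$, and use $\|a\|_*^2\ge g_0\|a\|^2$.

**(b)** By the pigeonhole principle, some $\xi\not\equiv0\pmod n$ places every $\xi s_j/n$ within $Cn^{-1/k}$ of an integer. Each step of the pattern, including the first step of a pass, adds one of the strides. The mean-zero character $a_\ell=e^{2\pi\mathrm i\xi\ell/n}$ therefore changes by at most $Cn^{-1/k}$ per step. Substituting its real and imaginary parts in (3) proves the bound.

For the remaining parts it suffices to treat $\rho=1$. Indeed,

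$$(a_{\ell_t}-a_{\ell_{t-1}})^2\le\frac2\rho\sum_{j=1}^\rho\big[(a_{\ell_t}-a_{\ell_{t-j}})^2+(a_{\ell_{t-1}}-a_{\ell_{t-j}})^2\big].$$

Summing over a period shows that the gap for any $\rho$ is at least a quarter of the gap for $\rho=1$.

**(c)** Apart from loops, consecutive reads include every edge $\{x,x+1\}$ and every edge $\{x,x/(x+1)\}$ of the projective line. The edge $\{0,1\}$ occurs in the even pass, and $\{\infty,1\}$ occurs in the odd pass.

These edges form a quotient of the Cayley graph of $SL_2(\mathbb F_q)$ generated by the two elementary matrices with off-diagonal entry 1. By Selberg's theorem, these Cayley graphs have spectral gap bounded below independently of $q$ [9, Chapter 4]. The quotient inherits this bound.

**(d)** Consecutive reads in pass $s$ include every pair exchanged by the reflections $\ell\mapsto2^{s+1}-\ell$ and $\ell\mapsto2^{s+1}+1-\ell$. Each translation by $2^j$, for $0\le j<k$, is a product of two of these reflections, and each reflection is needed at most twice. Consequently

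$$\sum_{j=0}^{k-1}\sum_\ell(a_{\ell+2^j}-a_\ell)^2\le Ck\,Q_r(a).$$

For every $\xi\not\equiv0\pmod n$, repeated doubling takes $\xi/n$ to distance at least $1/4$ from the integers within $\log_2n$ steps. By Fourier expansion, the left side is therefore at least $2\sum_\ell(a_\ell-\bar a)^2$. Hence $g\ge c/k$. ∎
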